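\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem*{assB}{Assumption B}
\newtheorem*{defP}{Definition P}
\newcommand{\Pobs}{\mathcal{P}_{\mathrm{obs}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dlo}{\underline{\Delta}}
\newcommand{\dhi}{\overline{\Delta}}

\begin{document}

\title{Sharp Welfare Bounds in a Nonparametric Choice Model:\\ The Case of Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what choice shares at $K$ price vectors reveal about the value of a subsidy when the $J$ alternatives are only assumed to be weak substitutes. Kamat and Norris (2026) characterize the identified set by linear programs whose size is exponential in $J$, and turn to outer bounds when $J$ is large. We compute the same set exactly with programs of polynomial size. If the observed prices are ordered, $O(J^2K^2)$ variables and constraints suffice for every counterfactual price decrease, and the outer bounds of Kamat and Norris are sharp. If the observed prices are arbitrary, the size is polynomial in $J$ for each fixed $K$, and linear in $J$ for the upper bound on welfare. These results rest on an extension theorem: shares given on two chains of prices, or on a lattice of prices, extend to a demand function with weak substitutes if and only if they are consistent in pairs. We also obtain closed-form bounds and allow for liquidity constraints. For the DC school voucher program, our results show that bounds reported from a program with 1,856 unknowns solve the exact problem, which has about $10^{69}$.
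\end{abstract}

\section{Introduction}

Governments often learn about a subsidy by offering it at random, in one or several amounts, to people who choose among many schools, insurance plans or products. Such an experiment reveals choice shares at finitely many price vectors. What recipients would pay for the subsidy, or for one that was not tried, depends on demand at other prices. Without a functional form, it can generally only be bounded.

Kamat and Norris (2026), henceforth KN, derive the sharp bounds when the only restriction is that raising one price does not lower the demand for any other alternative. Their main result, Proposition 2 of their paper, partitions each price axis and solves linear programs over the product of these partitions. The number of unknowns is therefore exponential in the number of alternatives, and is about $10^{69}$ in their application. KN instead report outer bounds from a small sub-program. They can confirm that such a bound is sharp only when it happens to equal the bound under an added separability assumption.

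Our first contribution is to remove the exponential dependence without restricting demand any further. Let $J$ be the number of alternatives and $K$ the number of observed price vectors. When these vectors are ordered, as in any experiment whose arms differ only in the generosity of a subsidy, we show that programs of size $O(J^2K^2)$ give the identified set exactly. The counterfactual prices need not be comparable with the observed ones. In particular, the outer bounds of KN are always sharp in such experiments. Without the ordering, they can be uninformative about a parameter that is in fact point identified. For that case we give exact programs whose size is polynomial in $J$ for each fixed $K$.

The difficulty is to show that shares chosen at a few prices can be completed to a demand function on the whole price space. Extending each share monotonically is easy, but the extended shares must also sum to one everywhere. We give two constructions that achieve this, one for a union of two chains of prices and one for a lattice.

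Our second contribution is to draw out the consequences for subsidy experiments. We obtain sharp bounds in closed form on the entire distribution of willingness to pay, and exact programs of polynomial size under liquidity constraints. We then revisit the voucher estimates of KN.

Two limits should be noted. Sharpness is relative to weak substitutes, exactly as in KN; we do not impose the further implications of random utility. Also, for unordered prices the degree of our polynomial grows quickly with $K$, so that result is practical only for very small $K$.

After a discussion of related work, Section \ref{sec:base} presents the main results, Section \ref{sec:ext} the extensions and Section \ref{sec:osp} the application. Section \ref{sec:conc} concludes. The Supplementary Appendix contains the proofs.

\subsection{Related Literature}

The closest work is KN. From them we take the identification problem, the pairwise inequalities and their necessity, and the idea of averaging demand over segments of a price path. A similar averaging argument appears in Mogstad, Santos and Torgovitsky (2018). What we add is the sufficiency of the inequalities. The expression for welfare in terms of demand is due to Bhattacharya (2015, 2018). Fukasawa (2026) develops such expressions for general price changes, taking demand as known. Bhattacharya (2021) obtains analytic welfare bounds in binary choice, and Proposition \ref{prop:closed} is a counterpart for many alternatives.

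A related literature tests random utility models and bounds their counterfactuals (Kitamura and Stoye, 2018, 2019; Tebaldi, Torgovitsky and Yang, 2023). Chang, Saito and Zhu (2026) give fast testing algorithms based on formulations of exponential size. These methods represent demand as a mixture of rational types. Demand with weak substitutes need not have such a representation, so they do not characterize the set studied here.

Our proofs borrow several classical tools. The transfers between two-way tables in Lemma \ref{lem:comp} are those of Tchen (1980) and Epstein and Tanny (1980), and we implement them with the comparators used in sorting networks (Knuth, 1998, Section 5.3.4). We then take a least fixed point of a rejection map, in the manner of Adachi (2000) and Hatfield and Milgrom (2005). Lemma \ref{lem:lat} starts from the description of a sublattice through pairs of coordinates, as in Topkis (1976). We prove the versions that we need.

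\section{Baseline Identification Analysis}\label{sec:base}

\subsection{Model}

Let $\cJ=\{1,\dots,J\}$ be the set of alternatives and $\Sigma$ the set of probability vectors on $\cJ$. Price vectors are compared coordinate by coordinate, and $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. A set of price vectors is a \emph{chain} if any two of its members are comparable. It is a \emph{lattice} if it is closed under $\wedge$ and $\vee$.

A demand function is a map $q:\bR^J\to\Sigma$.\footnote{KN fix some prices at zero. This makes no difference: a demand function on their domain extends to $\bR^J$ by ignoring those prices, and one on $\bR^J$ restricts to their domain.} We impose only the baseline assumption of KN, which Berry, Gandhi and Haile (2013) call weak substitutes.

\begin{assB}
If $p\ge p'$ and $p_j=p'_j$, then $q_j(p)\ge q_j(p')$.
\end{assB}

Prices vary exogenously over a set $\Pobs$ of $K\ge1$ vectors. The data give the shares $\sigma(p)\in\Sigma$ at each $p\in\Pobs$.

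\subsection{Parameters of Interest}

A subsidy lowers prices from $p^a$ to $p^b\le p^a$. Neither vector has to be observed. Write $\Delta_j=p^a_j-p^b_j$, and let $\dlo$ and $\dhi$ be the smallest and largest of these numbers. Define the price path and, for $p\le p^a$, the share that takes up a discount:
\[
\pi(t)=p^a\wedge(p^b+t\one),\qquad T_q(p)=\sum_{j:\,p_j<p^a_j}q_j(p).
\]
Suppose that individuals maximize utilities that are continuous and strictly increasing in income net of price. Then $T_q(\pi(t))$ is the fraction whose willingness to pay for the subsidy exceeds $t\in[\dlo,\dhi]$, and the average willingness to pay is
\[
AB(q)=\dlo+\int_{\dlo}^{\dhi}T_q(\pi(t))\,dt
\]
(Bhattacharya, 2018; KN, Proposition 1). We study the same class of parameters as KN,
\begin{equation}\label{eq:theta}
\theta(q)=g\,AB(q)+g^a\cdot q(p^a)+g^b\cdot q(p^b),
\end{equation}
with known weights $g\in\bR$ and $g^a,g^b\in\bR^J$. It includes benefits, effects on demand, and benefits net of costs.

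Assumption B implies that
\begin{equation}\label{eq:takeup}
T_q(p)\ge T_q(p')\qquad\text{whenever } p\le p'\le p^a .
\end{equation}
Indeed, each $j$ with $p_j=p^a_j$ has $p'_j=p^a_j$ and $q_j(p')\ge q_j(p)$. The integrand in $AB(q)$ is thus monotone, and $\theta(q)$ is well defined.

\subsection{Identified Set}

Let $\bQ$ be the set of demand functions that satisfy Assumption B and equal $\sigma$ on $\Pobs$. The identified set is
\[
\Theta=\{\theta(q):q\in\bQ\}.
\]
The functions that we construct to attain its points are step functions, so requiring measurability would not change it.

Proposition 2 of KN states that $\Theta$, if not empty, is a closed interval whose endpoints solve linear programs with $J\prod_j|\mathcal{V}_j|$ unknowns. Here $\mathcal{V}_j$ partitions the $j$th price axis, and it has at least three cells unless that price is fixed at zero.

\subsection{Computing the Identified Set}

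\subsubsection{Selecting the Prices}

Let $\dlo=t_0<\dots<t_L=\dhi$ be the distinct numbers in $[\dlo,\dhi]$ of the form $p_j-p^b_j$, where $j\in\cJ$ and $p\in\Pobs\cup\{p^a\}$. Then $L<J(K+1)$. Let $\bar t_l$ be the midpoint of $[t_{l-1},t_l]$, put $\pi^l=\pi(\bar t_l)$, and define
\[
\cS^*=\Pobs\cup\{p^b,\pi^1,\dots,\pi^L,p^a\}.
\]
The second set in this union is a chain. Our unknowns are the shares at a finite set of prices, and we restrict them two prices at a time.

\begin{defP}
Let $\cS\subset\bR^J$ be finite. A map $\beta:\cS\to\Sigma$ is \emph{pairwise consistent} if, for all $p,p'\in\cS$,
\begin{equation}\label{eq:pair}
\sum_{j:\,p_j>p'_j}\beta_j(p)+\sum_{j:\,p_j<p'_j}\beta_j(p')+\sum_{j:\,p_j=p'_j}\max\{\beta_j(p),\beta_j(p')\}\le1 .
\end{equation}
\end{defP}

The restriction of any $q$ satisfying Assumption B is pairwise consistent, because the $j$th term in \eqref{eq:pair} is at most $q_j(p\vee p')$. When $p\ge p'$, inequality \eqref{eq:pair} says exactly that $\beta_j(p)\ge\beta_j(p')$ for each $j$ with $p_j=p'_j$. Resolving the maxima in all possible ways gives the inequalities in Proposition S.1 of KN.

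For finite $\cS\supseteq\Pobs$, let $\bB(\cS)$ be the polytope of pairwise consistent maps on $\cS$ that equal $\sigma$ on $\Pobs$. With one auxiliary variable for each maximum, it is described by $O(J|\cS|^2)$ variables and linear constraints. For $\cS\supseteq\cS^*$, define the linear function
\[
\theta^*(\beta)=g\Big(\dlo+\sum_{l=1}^L(t_l-t_{l-1})\,T_\beta(\pi^l)\Big)+g^a\cdot\beta(p^a)+g^b\cdot\beta(p^b),
\]
and let $\Theta(\cS)=\theta^*(\bB(\cS))$. This set is empty or a closed interval whose endpoints solve two linear programs.

\subsubsection{Equivalent Characterization of Polynomial Size}

Whether $\Theta(\cS)$ is sharp depends on whether the prices outside $\cS$ impose any further restriction. The following proposition gives two cases in which they do not.

\begin{proposition}\label{prop:ext}
Let $\cS\subset\bR^J$ be finite and nonempty, and suppose that it is either a union of two chains or a lattice. A map $\beta:\cS\to\Sigma$ extends to a demand function satisfying Assumption B if and only if it is pairwise consistent.
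\end{proposition}

The case of two chains cannot be proved by assigning preferences to individuals, since pairwise consistent shares on two chains need not come from any population of utility maximizers.\footnote{Take four alternatives, fix the last two prices, and let the first two be $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. Split demand equally between the alternatives in $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and $\{3,4\}$, respectively. These shares satisfy \eqref{eq:pair}. A maximizer with unique choices who takes alternative 3 at $(1,0)$ or $(0,1)$ also takes it at $(1,1)$. The same half of the population must therefore take it at both $(1,0)$ and $(0,1)$. They would then take it at $(0,0)$, where its share is zero.} We instead divide demand into equal units and follow the units that are on offer but not chosen. Inequality \eqref{eq:pair} says that the rejected units along the two chains overlap sufficiently. This allows us to generate both sequences of rejections by a single monotone rule, which can be applied at any price. A fixed point then corrects the rule where it rejects units that are not on offer.

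For a lattice, we round a price vector down to the lattice. The demand for each alternative at the rounded vector is given to an alternative whose price prevents that coordinate from being rounded any higher.

We can now state our main result.

\begin{proposition}\label{prop:main}
The following hold for every $p^b\le p^a$ and every parameter of the form \eqref{eq:theta}.
\begin{enumerate}
\item[(i)] If $\Pobs$ is a chain, then $\Theta=\Theta(\cS^*)$, and the programs for its endpoints have $O(J^2K^2)$ variables and constraints. Moreover, the outer set of KN (their Section 3.1 and Appendix S.2.1) equals $\Theta$.
\item[(ii)] For arbitrary $\Pobs$, let $\cL$ be the lattice generated by $\cS^*$. Then $\Theta=\Theta(\cL)$ and $|\cL|\le(JK+J+3)^{2^K}$.
\item[(iii)] For arbitrary $\Pobs$, let $\cL_0$ be the lattice generated by $\Pobs\cup\{p^a,p^b\}$, and let $\lfloor p\rfloor$ be its largest element that is at most $p$. Then $|\cL_0|\le4^{2^K}$. If $g\ge0$ and $\Theta\ne\emptyset$, then
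\[
\max\Theta=\max_{\beta\in\bB(\cL_0)}\Big\{g\Big(\dlo+\int_{\dlo}^{\dhi}T_\beta(\lfloor\pi(t)\rfloor)\,dt\Big)+g^a\cdot\beta(p^a)+g^b\cdot\beta(p^b)\Big\}.
\]
\end{enumerate}
\end{proposition}

In part (i), the experiment supplies one chain and the welfare integral supplies the other. In part (iii), the number of price vectors has a bound that does not involve $J$, so the program is of linear size for fixed $K$. Changing signs shows that it gives both endpoints when $g=0$.

The ordering in part (i) cannot be dropped, even with $J=3$ and $K=2$. Suppose that everyone chooses alternative 1 at prices $(1,1,2)$ and alternative 2 at prices $(2,1,1)$. These data are generated by choosing 1 if $p_1\le1$ and 2 otherwise. Take $p^a=(1,2,1)$, $p^b=(0,2,1)$ and $\theta=AB$. At $(1,1,1)$, Assumption B forces $q_2=q_3=0$. Hence $q_1(p^a)=1$, alternative 1 is chosen along the whole path, and $\Theta=\{1\}$. Yet assigning alternative 3 to $p^b$, $\pi^1$ and $p^a$ satisfies \eqref{eq:pair}, so $\Theta(\cS^*)=[0,1]$. The example also shows that Proposition \ref{prop:ext} fails for three chains.

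\section{Extensions}\label{sec:ext}

\subsection{Closed-Form Bounds}

Many experiments have a control arm at the unsubsidized prices and one or more arms with increasing subsidies. In this case, no program is needed to bound willingness to pay.

\begin{proposition}\label{prop:closed}
Suppose that $\Pobs$ consists of $p^a=p^1\ge\dots\ge p^K$ and that $\bQ\neq\emptyset$. For $t\in[\dlo,\dhi]$, let
\[
\underline G(t)=\max_k\sum_{j:\,p^k_j>p^b_j+t}\sigma_j(p^k),\qquad
\overline G(t)=\min\{T_\sigma(p^k):p^k\le p^b+t\one\},
\]
where an empty minimum is 1. Every $q\in\bQ$ satisfies $\underline G(t)\le T_q(\pi(t))\le\overline G(t)$. Each bound is attained by a single $q\in\bQ$ at all but finitely many $t$. In particular, the identified set for $AB$ is
\[
\Big[\,\dlo+\int_{\dlo}^{\dhi}\underline G(t)\,dt,\ \ \dlo+\int_{\dlo}^{\dhi}\overline G(t)\,dt\,\Big].
\]
\end{proposition}

Both bounds have a revealed preference reading. A person who chooses $j$ in some arm, at a price above $p^b_j+t$, values the subsidy at more than $t$. A person who takes up no discount in an arm with prices at most $p^b+t\one$ values it at no more than $t$. The proposition says that, for each $t$, the most informative single arm exhausts what Assumption B implies.

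\subsection{Liquidity Constraints}\label{sec:lc}

KN (Section 3.3 and Appendix S.2.4) also allow each individual a spending limit $e$ in a finite set $\mathcal{E}$. Let $\cJ_1$ be the set of alternatives whose prices are not fixed at zero. An unaffordable alternative is treated as having a known prohibitive price $r$. Accordingly, $\tilde p(p,e)$ is obtained from $p$ by replacing $p_j$ with $r$ whenever $j\in\cJ_1$ and $p_j>e$. Let $\cJ(e)$ collect the alternatives for which this happens at some $p\in\Pobs\cup\{p^a,p^b\}$.

The unknowns are now masses $m_e\ge0$ that sum to one, and functions $q^e:\bR^J\to m_e\Sigma$ that satisfy Assumption B. They must also satisfy
\begin{align}
&q^e_j(p)=0 &&\text{if } j\in\cJ(e)\text{ and }p_j\ge r,\label{eq:zero}\\
&\textstyle\sum_{e}q^e(\tilde p(p,e))=\sigma(p) &&\text{for } p\in\Pobs.\label{eq:mix}
\end{align}
The parameter is the sum over $e$ of \eqref{eq:theta}, evaluated at $q^e$ for the decrease from $\tilde p(p^a,e)$ to $\tilde p(p^b,e)$, with its constant term multiplied by $m_e$.

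\begin{proposition}\label{prop:lc}
Suppose that $\Pobs$ is a chain and that no coordinate of a vector in $\Pobs\cup\{p^a\}$ exceeds $r$. The identified set under liquidity constraints is then empty or a closed interval whose endpoints solve linear programs with $O(|\mathcal{E}|J^2K^2)$ variables and constraints.
\end{proposition}

The reason is that $\tilde p(\cdot,e)$ preserves the order of prices, so each group again faces two chains. The proof gives the programs explicitly.

\section{Implications for the DC Opportunity Scholarship Program}\label{sec:osp}

KN study a lottery for a voucher of $\tau_{\mathrm{sq}}=\$7{,}500$ that could be used at about 70 private schools. The observed prices are those with and without the voucher, and so they form a chain. We use only the numbers that KN report.

Without liquidity constraints, their exact program has $1.01\times10^{69}$ unknowns and their outer program has 1,856. The latter gives $[\$362,\$5{,}239]$ for the average benefit and $[\$249,\$5{,}126]$ for the benefit net of costs (their Table 2). Under separability they obtain the same lower endpoints, but upper endpoints of \$3,344 and \$3,231. This left open whether the gap reflects the content of separability or slack in the outer program. By Proposition \ref{prop:main}(i), there is no slack. The same holds for their baseline bounds without liquidity constraints for other voucher amounts and for the removal of low-tuition schools.

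Proposition \ref{prop:closed} also explains the magnitudes. Let $s$ be the share of lottery winners who enroll at a participating school. For a voucher of amount $\tau$ no greater than the highest tuition, the sharp upper bound on the average benefit is
\[
s\min\{\tau,\tau_{\mathrm{sq}}\}+\max\{\tau-\tau_{\mathrm{sq}},0\}.
\]
At $\tau=\tau_{\mathrm{sq}}$ and $s=0.698$ this is \$5,235, which agrees with the reported bound up to the rounding of $s$. The sharp lower bound at $\tau_{\mathrm{sq}}$ is $\sum_j\Delta_j\sigma_j(p^a)$, the tuition that the voucher would save if nobody changed school.

\section{Conclusion}\label{sec:conc}

Under weak substitutes, sharp welfare bounds do not require a grid over the whole price space. For ordered experiments, pairwise comparisons among the observed prices and the welfare path contain all the information. For other experiments, it suffices to close these prices under minima and maxima. We leave open whether, for unordered experiments, the lower bound on welfare admits a program whose degree in $J$ does not grow with $K$, as the upper bound does.

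\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adachi, H. (2000). On a characterization of stable matchings. \emph{Economics Letters} 68, 43--49.

Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2087--2111.

Bhattacharya, D. (2015). Nonparametric welfare analysis for discrete choice. \emph{Econometrica} 83, 617--649.

Bhattacharya, D. (2018). Empirical welfare analysis for discrete choice: Some general results. \emph{Quantitative Economics} 9, 571--615.

Bhattacharya, D. (2021). The empirical content of binary choice models. \emph{Econometrica} 89, 457--474.

Chang, H., K. Saito and M. Zhu (2026). Alternative computational formulations for testing discrete-choice random utility models: Half-space and network-flow formulations. arXiv:2611.19177.

Epstein, L. and S. Tanny (1980). Increasing generalized correlation: A definition and some economic consequences. \emph{Canadian Journal of Economics} 13, 16--34.

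Fukasawa, T. (2026). Welfare analysis in non-quasi-linear discrete choice models and quasi-linear approximation. arXiv:2612.42658.

Hatfield, J. and P. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95, 913--935.

Kamat, V. and S. Norris (2026). Estimating welfare effects in a nonparametric choice model: The case of school vouchers. \emph{Review of Economic Studies}. Numbering follows arXiv:2002.00103.

Kitamura, Y. and J. Stoye (2018). Nonparametric analysis of random utility models. \emph{Econometrica} 86, 1883--1909.

Kitamura, Y. and J. Stoye (2019). Nonparametric counterfactuals in random utility models. arXiv:1902.08350.

Knuth, D. (1998). \emph{The Art of Computer Programming}, Vol.~3, 2nd ed. Addison-Wesley.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86, 1589--1619.

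Tchen, A. (1980). Inequalities for distributions with given marginals. \emph{Annals of Probability} 8, 814--827.

Tebaldi, P., A. Torgovitsky and H. Yang (2023). Nonparametric estimates of demand in the California health insurance exchange. \emph{Econometrica} 91, 107--146.

Topkis, D. (1976). The structure of sublattices of the product of $n$ lattices. \emph{Pacific Journal of Mathematics} 65, 525--532.

\endgroup

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\Large Supplementary Appendix}\end{center}

\section{Two Constructions}

\subsection{Matching Two Chains of Sets}

\begin{lemma}\label{lem:comp}
Let $(X_i)_{i=1}^m$, $(Y_i)_{i=1}^m$, $(X'_k)_{k=1}^n$ and $(Y'_k)_{k=1}^n$ be weakly increasing sequences of subsets of a finite set $V$. Suppose that, for all $i$ and $k$,
\[
|X_i|=|Y_i|,\qquad |X'_k|=|Y'_k|,\qquad |X_i\cap X'_k|\le|Y_i\cap Y'_k|.
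\]
Then there is a map $\phi:2^V\to2^V$ that preserves inclusion and cardinality, with $\phi(X_i)=Y_i$ and $\phi(X'_k)=Y'_k$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
By appending a term, we may assume that each sequence ends with $V$. Let the terms with index 0 be empty, and put
\[
D(i,k)=|Y_i\cap Y'_k|-|X_i\cap X'_k|\ge0 .
\]
Then $D(i,k)=0$ if $i\in\{0,m\}$ or $k\in\{0,n\}$. Call $(X_i\setminus X_{i-1})\cap(X'_k\setminus X'_{k-1})$ the $X$-cell $(i,k)$, and define $Y$-cells in the same way. By inclusion and exclusion,
\begin{equation}\label{eq:rect}
D(i_1,k_1)-D(i_0,k_1)-D(i_1,k_0)+D(i_0,k_0)
\end{equation}
is the total size of the $Y$-cells minus that of the $X$-cells over the indices in $(i_0,i_1]\times(k_0,k_1]$.

We use induction on $\sum_{i,k}D(i,k)$. If $D$ vanishes, corresponding cells have equal sizes. A permutation of $V$ that carries each $X$-cell onto the corresponding $Y$-cell then gives $\phi$.

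Otherwise, let $i$ be the first row in which $D$ is not identically zero. Choose $k_0$ and $k'\ge k_0+2$ such that $D(i,\cdot)$ vanishes at $k_0$ and $k'$ and is positive between them. For the single cell $(i,k')$, expression \eqref{eq:rect} equals $-D(i,k'-1)<0$. The $X$-cell $(i,k')$ therefore contains an element $e$.

Suppose that $i_1\ge i$ and that all $X$-cells with indices in $(i,i_1]\times(k_0,k')$ are empty. Then \eqref{eq:rect} gives
\[
D(i_1,k_1)\ge D(i,k_1)+D(i_1,k_0)>0\qquad\text{for }k_0<k_1<k'.
\]
This is impossible for $i_1=m$. Hence there is a first row $i'>i$ with a nonempty $X$-cell $(i',k)$ such that $k_0<k<k'$. Let $f$ belong to this cell. The same display shows that $D>0$ on $[i,i')\times[k,k')$.

Define $\psi(Z)=(Z\setminus\{f\})\cup\{e\}$ if $Z$ contains $f$ but not $e$, and $\psi(Z)=Z$ otherwise. Thus $\psi(Z)$ contains $e$ exactly when $Z$ contains at least one of $e$ and $f$, and contains $f$ exactly when $Z$ contains both. So $\psi$ preserves inclusion and cardinality. It fixes $X_1,\dots,X_m$, since $e$ enters that sequence before $f$. Among $X'_1,\dots,X'_n$, it changes exactly the terms with index in $[k,k')$.

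Replacing the sequence $X'$ by its image under $\psi$ therefore lowers $D$ by one on $[i,i')\times[k,k')$ and leaves it unchanged elsewhere. The hypotheses still hold, so induction gives a map $\phi'$ for the new sequences. Take $\phi=\phi'\circ\psi$.
\end{proof}

\subsection{Extending Demand from a Lattice}

\begin{lemma}\label{lem:lat}
Let $\cS$ be a finite lattice with least element $o$, and let $\beta$ be pairwise consistent on $\cS$. For $p\ge o$, let $\lfloor p\rfloor$ be the largest element of $\cS$ that is at most $p$. Then $\beta$ has an extension $q$ satisfying Assumption B. If $p^a\in\cS$, this extension satisfies
\begin{equation}\label{eq:floor}
T_q(p)=T_\beta(\lfloor p\rfloor)\qquad\text{for } o\le p\le p^a .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to define $q$ for $p\ge o$ and then set $q(p)=q(p\vee o)$ in general. For $m\in\cJ$ and $s\ge o_m$, let $z^m(s)$ be the largest $x\in\cS$ with $x_m\le s$. It exists because $\cS$ is closed under $\vee$, and it is nondecreasing in $s$. The vector $\bigwedge_m z^m(p_m)$ belongs to $\cS$, is at most $p$, and is at least every $x\in\cS$ with $x\le p$. Hence
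\begin{equation}\label{eq:min}
\lfloor p\rfloor_j=\min_{m\in\cJ}z^m_j(p_m).
\end{equation}
For each $j$, fix an ordering of $\cJ$ that puts $j$ first, and let $\mu_j(p)$ be the first minimizer in \eqref{eq:min}. Define
\[
q_m(p)=\sum_{j:\,\mu_j(p)=m}\beta_j(\lfloor p\rfloor).
\]
Then $q(p)\in\Sigma$. If $p\in\cS$, then $z^j_j(p_j)=p_j=\lfloor p\rfloor_j$ for every $j$, so $\mu_j(p)=j$ and $q(p)=\beta(p)$.

To verify Assumption B, take $p'\ge p$ with $p'_m=p_m$, and suppose that $\mu_j(p)=m$. In passing from $p$ to $p'$, the $m$th entry of the minimum in \eqref{eq:min} is unchanged and the other entries do not fall. Thus $\mu_j(p')=m$ and $\lfloor p'\rfloor_j=\lfloor p\rfloor_j$. Since $\lfloor p'\rfloor\ge\lfloor p\rfloor$, pairwise consistency gives $\beta_j(\lfloor p'\rfloor)\ge\beta_j(\lfloor p\rfloor)$. Summing over these $j$ yields $q_m(p')\ge q_m(p)$.

Finally, let $p^a\in\cS$ and $o\le p\le p^a$. Suppose that $\lfloor p\rfloor_j<p^a_j$, and put $m=\mu_j(p)$. Then $z^m_j(p_m)<p^a_j$. This forces $p_m<p^a_m$, since otherwise $z^m(p_m)\ge p^a$. Every term of $T_\beta(\lfloor p\rfloor)$ is therefore counted in $T_q(p)$. The reverse inequality is \eqref{eq:takeup}.
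\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:ext}}

Necessity was shown after Definition P, and Lemma \ref{lem:lat} covers lattices. Let $\beta$ be pairwise consistent on a union $\cS$ of two chains.

\textbf{Part 1: Reductions.} The pairwise consistent maps on $\cS$ form a polytope defined by linear inequalities with integer coefficients, so its vertices are rational. The maps that extend form a convex set. We may therefore assume that, for some positive integer $N$, all the numbers $N\beta_j(p)$ are integers.

Choose $\bar p$ strictly above every member of $\cS$ in every coordinate. Add it to both chains, with $\beta(\bar p)=(1,0,\dots,0)$. For each new pair, the left side of \eqref{eq:pair} equals one. From now on $\cS$ includes $\bar p$.

\textbf{Part 2: Units of demand.} Let $U$ be the set of triples $(j,s,n)$ with $j\in\cJ$, $s\in\{p_j:p\in\cS\}$ and $n\in\{1,\dots,N\}$. Let $U_j$ be the set of triples with first entry $j$. For $p\in\bR^J$, the units on offer are
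\[
X(p)=\{(j,s,n)\in U: s\ge\min\{p_j,\bar p_j\}\}.
\]
This set shrinks as $p$ rises, and it always contains $X(\bar p)$. For $p\in\cS$, define the chosen and the rejected units by
\[
A(p)=\{(j,p_j,n)\in U: n\le N\beta_j(p)\},\qquad R(p)=X(p)\setminus A(p).
\]
Then $A(p)\subseteq X(p)$ and $|A(p)|=N$.

Take $p,p'\in\cS$. A unit $(j,p_j,n)$ of $A(p)$ belongs to $X(p')$ exactly when $p_j\ge p'_j$. Hence the size of $X(p)\cap X(p')\cap(A(p)\cup A(p'))$ is $N$ times the left side of \eqref{eq:pair}. It follows that
\begin{equation}\label{eq:overlap}
|X(p)\cap X(p')|\le|R(p)\cap R(p')|+N .
\end{equation}
If $p\ge p'$, the left side of \eqref{eq:overlap} is $|X(p)|=|R(p)|+N$, and so $R(p)\subseteq R(p')$.

Let $O$ be a set of $N$ new elements, and put $V=U\cup O$ and $Y(p)=R(p)\cup O$. List each of the two chains in decreasing order of price. Along each chain, $X(p)$ and $Y(p)$ increase and have equal sizes. Across the chains, \eqref{eq:overlap} gives the remaining hypothesis of Lemma \ref{lem:comp}. We obtain a map $\phi:2^V\to2^V$ that preserves inclusion and cardinality, with
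\begin{equation}\label{eq:phi}
\phi(X(p))=R(p)\cup O\qquad\text{for }p\in\cS .
\end{equation}

\textbf{Part 3: Demand at all prices.} For $p\in\bR^J$, let $Z(p)$ be the least fixed point of the monotone map
\[
Z\mapsto X(p)\cup(\phi(Z)\cap U)
\]
on subsets of $U$. It is reached by iterating from the empty set. Comparing the iterates shows that $Z(p)$ shrinks as $p$ rises. Define
\[
q_j(p)=\frac1N\,\big|(X(p)\cap U_j)\setminus\phi(Z(p))\big| .
\]

We first check that the shares sum to one. Write $Z=Z(p)$. Since $Z\supseteq X(\bar p)$, equation \eqref{eq:phi} gives $\phi(Z)\supseteq O$, and hence $|\phi(Z)\cap U|=|Z|-N$. The fixed point equation gives $\phi(Z)\cap U\subseteq Z$ and $X(p)\setminus\phi(Z)=Z\setminus\phi(Z)$. The latter set therefore has exactly $N$ elements, so $q(p)\in\Sigma$.

Next, let $p\ge p'$ and $p_j=p'_j$. Then $X(p)\cap U_j=X(p')\cap U_j$ and $\phi(Z(p))\subseteq\phi(Z(p'))$. Thus $q_j(p)\ge q_j(p')$, which is Assumption B.

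Finally, let $p\in\cS$. By \eqref{eq:phi}, the set $X(p)$ is itself a fixed point, so $Z(p)=X(p)$. Hence $X(p)\setminus\phi(Z(p))=A(p)$ and $q(p)=\beta(p)$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

\textbf{Part 1: From the path to its midpoints.} This part adapts the averaging argument of KN. For $u\in(0,1)$, put $t^u_l=t_{l-1}+u(t_l-t_{l-1})$. Define $\rho^u:\bR^J\to\bR^J$ coordinate by coordinate:
\[
\rho^u_j(s)=
\begin{cases}
p^b_j+t^u_l & \text{if } t_{l-1}<s-p^b_j<t_l\le\Delta_j\text{ for some } l,\\
s & \text{otherwise.}
\end{cases}
\]
Each $\rho^u_j$ is nondecreasing. By the choice of the $t_l$, the map $\rho^u$ fixes $p^a$, $p^b$ and every observed vector. Hence $q\circ\rho^u\in\bQ$ whenever $q\in\bQ$. Moreover, $\rho^u(\pi(t))=\pi(t^u_l)$ for $t\in(t_{l-1},t_l)$, and the set $\{j:\pi_j(t)<p^a_j\}$ is constant on this interval. It follows that
\begin{equation}\label{eq:avg}
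\theta(q)=\int_0^1\theta^*(q\circ\rho^u)\,du,\qquad \theta(q\circ\rho^{1/2})=\theta^*(q).
\end{equation}

Let $\cS\supseteq\cS^*$ be finite. For $q\in\bQ$, the restriction of $q\circ\rho^u$ to $\cS$ belongs to $\bB(\cS)$. Since $\Theta(\cS)$ is closed and convex, the first identity gives $\Theta\subseteq\Theta(\cS)$. If $\cS$ is a union of two chains or a lattice, Proposition \ref{prop:ext} extends each $\beta\in\bB(\cS)$ to some $q\in\bQ$. The second identity then gives $\Theta(\cS)\subseteq\Theta$. This proves that $\Theta=\Theta(\cS^*)$ in (i) and that $\Theta=\Theta(\cL)$ in (ii).

\textbf{Part 2: Sizes.} We have $|\cS^*|=O(JK)$. Within the chain $p^b,\pi^1,\dots,\pi^L,p^a$, it suffices by transitivity to impose \eqref{eq:pair} on consecutive members. At most $K|\cS^*|$ pairs involve an observed vector. Each pair needs $O(J)$ variables and constraints, which gives the size in (i).

Now consider the lattice generated by $\Pobs$ and a chain with at most $n$ members. By distributivity, each element is a maximum of minima of generators. Each such minimum involves a subset of $\Pobs$ and at most one member of the chain. Minima with the same subset are comparable, so we need only keep the largest. For each of the $2^K$ subsets there are then at most $n+2$ possibilities: it appears with a member of the chain, it appears alone, or it does not appear. The lattice thus has at most $(n+2)^{2^K}$ elements, and can be listed by running through these possibilities. Taking $n=L+2$ and $n=2$ gives the sizes in (ii) and (iii).

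\textbf{Part 3: The outer set of KN.} Their sub-program has one share vector for each cell $v$ of a finite collection $\mathcal{V}$. The observed vectors, $p^a$ and $p^b$ are singleton cells, and the other cells are points or line segments on the path. In each coordinate, the projections of two cells are equal or disjoint intervals. The constraints are that the share vectors lie in $\Sigma$, match the data, and satisfy \eqref{eq:pair} for each pair of cells, with prices compared through these projections. The objective is the value of $\theta$ for a demand function that is constant on each cell.

Projections compare in the same way as their midpoints. A feasible point is therefore a pairwise consistent map on the centers of the cells. If $\Pobs$ is a chain, these centers lie on two chains, and Proposition \ref{prop:ext} gives an extension $q\in\bQ$. Let $\rho_j$ send the $j$th projection of each cell to its midpoint and fix all other numbers. Each $\rho_j$ is nondecreasing, so $q\circ\rho$ belongs to $\bQ$ and takes the prescribed value on each cell. Every value of the sub-program thus belongs to $\Theta$. KN show the reverse inclusion, which completes (i).

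\textbf{Part 4: The upper endpoint.} Note that $p^b\le\lfloor\pi(t)\rfloor\le\pi(t)\le p^a$ for $t\in[\dlo,\dhi]$. Any $q\in\bQ$ restricts to some $\beta\in\bB(\cL_0)$, and \eqref{eq:takeup} gives $T_q(\pi(t))\le T_\beta(\lfloor\pi(t)\rfloor)$. Since $g\ge0$, the maximum in (iii) is at least $\theta(q)$. Conversely, Lemma \ref{lem:lat} extends a maximizer $\beta$ to some $q\in\bQ$. By \eqref{eq:floor}, $\theta(q)$ equals that maximum. \qed

\subsection{Proof of Proposition \ref{prop:closed}}

Define
\[
H_k(t)=\{j:p^k_j>p^b_j+t\},\qquad h_k(t)=\sum_{j\in H_k(t)}\sigma_j(p^k),\qquad F(t)=\{j:\Delta_j\le t\}.
\]
We have $p^k_j>\pi_j(t)$ on $H_k(t)$, and $\pi_j(t)=p^a_j\ge p^k_j$ on $F(t)$. In particular, the two sets are disjoint.

\textbf{Part 1: Validity.} Applying \eqref{eq:pair} to $q\in\bQ$ at $p^k$ and $\pi(t)$ gives $h_k(t)+1-T_q(\pi(t))\le1$, which is the lower bound. If $p^k\le p^b+t\one$, then $p^k\le\pi(t)$, and \eqref{eq:takeup} gives the upper bound.

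\textbf{Part 2: Attaining the upper bound.} Choose $o$ strictly below $p^K\wedge p^b$ in every coordinate. Extend $\sigma$ to a map $\beta$ on $\Pobs\cup\{o\}$ by assigning any shares to $o$. This map is pairwise consistent, and $T_\beta(o)=1$. A chain is a lattice, so Lemma \ref{lem:lat} applies. By \eqref{eq:takeup}, the largest observed vector below $\pi(t)$ has the smallest take-up among those below $\pi(t)$. Hence \eqref{eq:floor} gives $T_q(\pi(t))=\overline G(t)$ for all $t\in[\dlo,\dhi]$.

\textbf{Part 3: Attaining the lower bound.} Let $w^k_j=\sigma_j(p^k)$ if $p^k_j=p^a_j$, and $w^k_j=0$ otherwise. Since $\bQ\neq\emptyset$, the numbers $w^k_j$ are nonincreasing in $k$. For $l=1,\dots,L$, let $C_l$ be the compact set of nonnegative vectors $x$, indexed by $F(\bar t_l)$, such that
\begin{equation}\label{eq:C}
\sum_{j\in F(\bar t_l)}\max\{x_j,w^k_j\}+h_k(\bar t_l)\le1\qquad\text{for all }k .
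\end{equation}
The zero vector belongs to $C_l$, because $F(\bar t_l)$ and $H_k(\bar t_l)$ are disjoint. A member of $C_l$, padded with zeros, belongs to $C_{l+1}$. Indeed, any $j\in F(\bar t_{l+1})\setminus F(\bar t_l)$ with $w^k_j>0$ lies in $H_k(\bar t_l)\setminus H_k(\bar t_{l+1})$, so its new term in \eqref{eq:C} is offset by the fall in $h_k$. We may thus choose, in succession, a coordinatewise maximal $x^l\in C_l$ that is at least the padded $x^{l-1}$ when $l>1$.

Fix $l$, write $x=x^l$, and suppress the argument $\bar t_l$. The set $F$ is not empty, since $\bar t_l>\dlo$. For each $j\in F$, some constraint $k$ in \eqref{eq:C} binds and has $x_j\ge w^k_j$; otherwise $x_j$ could be raised. Let $\kappa$ be the largest binding index. Since $w^k$ is nonincreasing in $k$, we have $x\ge w^\kappa$ on $F$, and so $\sum_jx_j=1-h_\kappa$. As \eqref{eq:C} gives $\sum_jx_j\le1-h_k$ for every $k$, we conclude that
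\[
1-\sum_{j\in F}x_j=h_\kappa=\max_kh_k .
\]

The sets $H_k$ shrink as $k$ rises, and $H_1=\cJ\setminus F$ is not empty. Choose $j^*$ that belongs to every nonempty $H_k$. Let $\beta(\pi^l)$ equal $x$ on $F$ and place the remaining mass $h_\kappa$ on $j^*$. Do this for each $l$, and let $\beta=\sigma$ on $\Pobs$. We verify \eqref{eq:pair}.

Pairs of observed vectors satisfy it because $\bQ\ne\emptyset$. For $l<l'$, the vectors $\pi^l\le\pi^{l'}$ agree exactly on $F(\bar t_l)$, where $x^{l'}\ge x^l$.

It remains to compare $\pi^l$ with $p^k$. They agree in no coordinate outside $F$, since $\bar t_l$ is not among $t_0,\dots,t_L$. If $H_k\ne\emptyset$, then $j^*\in H_k$, and \eqref{eq:pair} is precisely the $k$th constraint in \eqref{eq:C}. If $H_k=\emptyset$, then $p^k\le\pi^l$, and \eqref{eq:pair} requires $x\ge w^k$ on $F$. For $k\ge\kappa$ this follows from $x\ge w^\kappa$. For $k<\kappa$, the set $H_\kappa$ is also empty. Then $\sum_jx_j=1$, and the $k$th constraint in \eqref{eq:C} gives $x\ge w^k$.

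Proposition \ref{prop:ext} now extends $\beta$ to some $q\in\bQ$. Since $\underline G$ is constant on each interval $(t_{l-1},t_l)$, the function $q\circ\rho^{1/2}\in\bQ$ attains it at every $t$ other than $t_0,\dots,t_L$. Mixtures of the two extremal demand functions attain all intermediate values of $AB$. \qed

\subsection{Proof of Proposition \ref{prop:lc}}

The map $\tilde p(\cdot,e)$ preserves the order of vectors whose coordinates do not exceed $r$. For each $e$, construct $\cS^*$, $\theta^*$ and $\rho^u$ from the images of $\Pobs$, $p^a$ and $p^b$, multiplying the constant term of $\theta^*$ by $m_e$. Let $\hat p$ equal $r$ on $\cJ_1$ and zero elsewhere, and let $\cS^e$ be this $\cS^*$ with $\hat p$ added. The vector $\hat p$ is the largest member of $\cS^e$, so $\cS^e$ is a union of two chains.

The variables of the programs are the masses $m_e\ge0$, summing to one, and maps $\beta^e:\cS^e\to m_e\Sigma$. We impose \eqref{eq:pair} on $\beta^e$ with right side $m_e$, the data restriction \eqref{eq:mix} on $(\beta^e)_e$, and $\beta^e_j(\hat p)=0$ for $j\in\cJ(e)$. The objective is the sum over $e$ of the corresponding $\theta^*(\beta^e)$. These are linear programs over a compact set, and the count in the proof of Proposition \ref{prop:main} gives the stated size.

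Let $(m_e,q^e)_e$ satisfy the restrictions of Section \ref{sec:lc}. Each $\rho^u$ fixes $\hat p$, so the restrictions of the functions $q^e\circ\rho^u$ form a feasible point for every $u$. By the first identity in \eqref{eq:avg}, the parameter is an average of feasible values, and hence is itself a feasible value.

Conversely, take a feasible point. If $m_e>0$, apply Proposition \ref{prop:ext} to $\beta^e/m_e$ and multiply by $m_e$ to obtain an extension $f^e$ of $\beta^e$. If $m_e=0$, let $f^e=0$. Put
\[
q^e(p)=f^e\big(\rho^{1/2}(p)\wedge\hat p\big).
\]
These functions satisfy Assumption B and \eqref{eq:mix}. If $j\in\cJ(e)$ and $p_j\ge r$, the argument of $f^e$ is at most $\hat p$ and has $j$th coordinate $r$. Hence $q^e_j(p)\le f^e_j(\hat p)=0$, which is \eqref{eq:zero}. The minimum with $\hat p$ has no effect on the path or at the images of $p^a$ and $p^b$. By the second identity in \eqref{eq:avg}, the parameter therefore equals the value of the objective. \qed

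\end{document}
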